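\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RM}[2]{\left\{\genfrac{}{}{0pt}{}{#1}{#2}\right\}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\begin{document}

\title{Recursive decoding of Reed-Muller codes:\\ a nearly closest codeword within any fixed\\ multiple of the code distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized recursive algorithm is given for binary Reed-Muller codes $\RM{m}{r}$ of length $n=2^m$, arbitrary order $r$, and distance $d=2^{m-r}$. Fix any $K\ge1$ and $\varepsilon>0$. For \emph{every} hard or soft decision word at distance $t\le Kd$ from the code, the algorithm finds, with probability at least $2/3$, a codeword at distance at most $(1+\varepsilon)t$. Its complexity is $Cn\log n$, where the very large constant $C$ depends only on $K$ and $\varepsilon$. In particular, this holds for codes of fixed rate, for which a ball of radius $d$ can already contain superpolynomially many codewords. We follow the Plotkin $(u,u+v)$ recursion and allow both constituent decoders to return wrong codewords. The loss is removed at each node by decoding codes of bounded order on a bounded number of affine subspaces.
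\end{abstract}

\section{Introduction}

The Reed-Muller (RM) code $\RM{m}{r}$ consists of the value tables of Boolean polynomials of degree at most $r$ in $m$ variables. We put
\[
n=2^m,\qquad D=m-r,\qquad d=2^D ,
\]
so that $n$ is the length and $d$ is the distance. A binary word $c$ is identified with its support in $\F^m$, and $|c|$ is its weight. A \emph{flat} is an affine subspace. The \emph{hull} of a set is the smallest flat containing it. We need three standard properties \cite{mac}.

\begin{itemize}
\item[(a)] Affine permutations of $\F^m$ preserve the code.
\item[(b)] A word is a codeword if and only if it is orthogonal to all polynomials of degree below $D$. Hence the codewords contained in a flat of dimension $D+s$ form the code $\RM{D+s}{s}$.
\item[(c)] For $0<r<m$, the codewords are the pairs $(u,u+v)$ with $u\in\RM{m-1}{r}$ and $v\in\RM{m-1}{r-1}$.
\end{itemize}

Property (c) places the codes at the nodes $(m,r)$ of the Pascal triangle. The step to $v$ keeps the distance, and the step to $u$ halves it. By (b), a flat of size $2^sd$ carries a code of order $s$, however large $r$ is. Thus small flats connect any node with the nodes near the edge of the triangle.

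A received word is a vector $y\in[-1,1]^n$. We use the generalized distance \cite{for}
\[
\Delta(y,c)=\frac12\sum_x\bigl(1-y_x(-1)^{c_x}\bigr),\qquad
\Delta(y)=\min_{c}\Delta(y,c),
\]
where the minimum is over the code. For hard decisions $y_x=\pm1$ this is the Hamming distance. If $y$ is proportional to the vector of log-likelihood ratios, then the minimum is attained at the maximum likelihood (ML) codeword. For any words $c,c'$,
\begin{equation}\label{tri}
|\Delta(y,c)-\Delta(y,c')|\le|c+c'|\le\Delta(y,c)+\Delta(y,c').
\end{equation}
Complexity is the number of operations with real numbers and $m$-bit addresses, including random choices.

\section{Background}

Majority decoding \cite{ree} and recursive decoding \cite{bos} correct all error patterns of weight below $d/2$. Dumer \cite{dum} asked how far the recursion can go beyond this bound. He stopped it at the first-order codes and found that, for a fixed rate, it corrects \emph{most} patterns of weight about $(d\ln d)/2$ with complexity of order $n\log n$. The algebraic decoder of \cite{ssv} also concerns random errors.

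Much less is known about \emph{all} patterns. For $r=1$, the Goldreich-Levin algorithm \cite{gl} works up to radius $(1/2-\varepsilon)n$. For any fixed order, list decoding reaches the Johnson bound \cite{dkt} and even the Johnson bound of a code of distance $2d$ \cite{gkz}. The latter is close to $d$ when $r$ is large. Lists cannot take us further in general: there are at least $2^{r(m-r)}$ codewords of weight $d$, which is $n^{\Omega(\log n)}$ for a fixed rate.

Beyond this radius one can still ask for a single close codeword. For $r=2$, Tulsiani and Wolf \cite{tw} find a codeword with some correlation with $y$ whenever a well correlated one exists. Bri\"et and Castro-Silva \cite{bcs} find a nearly closest codeword; see also \cite{adgg}. For $r=3$, Kim, Li and Tidor \cite{klt} obtain a guarantee of the first kind. We know of no published polynomial-time algorithm that finds a nearly closest codeword for all words within distance $2d$, either for a fixed order $r\ge4$ or for a fixed rate.

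Our aim is to do this for all orders at once, within any fixed multiple of $d$, and with the complexity order of \cite{dum}. Given a binary word $(y',y'')$, we take three steps:

\smallskip
1. find some $u$ close to $y'$;

2. find some $v$ close to $y'+y''$;

3. \emph{refine} $(u,u+v)$ to a nearly closest codeword.
\smallskip

\noindent The first two steps may increase the distance by a constant factor. The third prevents these factors from accumulating. This is the scheme of iterative compression \cite{rsv}, and most of our work goes into the refinement.

Apart from standard facts, we use two published theorems. A multilinear form in vectors $a_1,\dots,a_s$ is called a \emph{product} if it equals $\prod_J B_J(a_J)$, where $J$ runs over a partition of $\{1,\dots,s\}$ into at least two blocks and each $B_J$ is multilinear.

\begin{itemize}
\item[(R)] (Ruzsa \cite{ruz}.) If $X\subseteq\F^m$ and $|X+X|\le\alpha|X|$, then the hull of $X$ has size at most $C(\alpha)|X|$.
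\item[(JM)] (Janzer \cite{jan}, Mili\'cevi\'c \cite{mil}.) Let $s\ge2$ and $\lambda\ge2$. If an $s$-linear form $T$ over $\F$ satisfies $\E(-1)^T\ge2^{-\lambda}$, then $T$ is a sum of at most $\lambda^{C(s)}$ products.
\end{itemize}

\section{Decoding}

In Section 3.1 we split a light codeword into pieces that lie on small flats. Sections 3.2 and 3.3 give a decoder for the codes of bounded order carried by these flats. The refinement is built in Section 3.4 and the recursion in Section 3.5. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\poly(\cdot)$ depend only on the quantities declared to be fixed.

\subsection{Codewords of small weight}

For $X\subseteq\F^m$, let $\mathcal E(X)$ be the number of quadruples in $X^4$ with zero sum. The first lemma is the Balog-Szemer\'edi-Gowers argument \cite{gow}, carried out by sampling as in \cite{tw}.

\begin{lemma}[finding a flat]\label{flat}
Fix $\gamma>0$. Let $X\ne\emptyset$ and $\mathcal E(X)\ge\gamma|X|^3$. Then some flat $G$ satisfies $|G|=O(|X|)$ and $|G\cap X|=\Omega(|X|)$. If $X$ is given both as a list and as a table, such a flat can be found with probability $\Omega(1)$ in $\poly(m)$ operations.
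\end{lemma}

\begin{proof}
Put $\rho(a)=|X\cap(X+a)|/|X|$ and $\theta=\gamma^2/120$. By Hoeffding's inequality, with probability $0.9$ one sample of $O(m)$ points of $X$ estimates all the values $\rho(a)$ to within $\theta$. Call $a$ \emph{rare} if its estimate is below $2\theta$. Then $\rho(a)<3\theta$ for rare $a$, and $\rho(a)\ge\theta$ otherwise.

Let $b$ be the sum of two random points of $X$, and let $X'=X\cap(X+b)$. Then $\E|X'|=\mathcal E(X)/|X|^2\ge\gamma|X|$. Each value of $b$ has probability at most $1/|X|$, so two given points $x_1,x_2$ both lie in $X'$ with probability at most $\rho(x_1+x_2)$. If $\nu$ counts the ordered pairs in $X'$ with a rare sum, then
\[
\E\bigl(|X'|^2-20\nu\bigr)\ge(\gamma^2-60\theta)|X|^2=\gamma^2|X|^2/2.
\]
Thus, with probability at least $\gamma^2/4$, we have $|X'|\ge\gamma|X|/2$ and $\nu\le|X'|^2/20$.

For $x\in X'$, let $\beta(x)$ be the fraction of $x'\in X'$ for which $x+x'$ is rare. With probability $0.9$, a sample of $O(m)$ points of $X'$ estimates all $\beta(x)$ to within $1/20$. Let $X''$ consist of the points of $X'$ whose estimate is at most $3/20$. Then $|X''|\ge|X'|/2$, and $\beta\le1/5$ on $X''$. For any $x_1,x_2\in X''$, at least half of the points $x'\in X'$ make neither $x_1+x'$ nor $x_2+x'$ rare. So $x_1+x_2$ is a sum of four points of $X$ in at least $\theta^2|X|^2|X'|/2$ ways. Hence $|X''+X''|=O(|X''|)$. By (R), the hull of $X''$ has size $O(|X|)$.

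Membership in $X'$ and $X''$ is tested in $\poly(m)$ operations, so both sets can be sampled by rejection from $X$. Let $G$ be the hull of $4(m+1)$ random points of $X''$. While the current hull contains less than half of $X''$, the next point enlarges it with probability at least $1/2$. At most $m+1$ enlargements are possible. So $G$ contains half of $X''$ with probability at least $1/2$. Stopping the procedure after $\poly(m)$ operations keeps the success probability $\Omega(1)$.
\end{proof}

\begin{lemma}[covering]\label{cover}
Fix $K\ge1$ and $\eta>0$. Every codeword $c$ of weight at most $Kd$ is covered, apart from at most $\eta d$ points, by $O(1)$ flats of size $O(d)$.
\end{lemma}

\begin{proof}
We show that $\mathcal E(X)=\Omega(d^3)$ for every $X\subseteq c$ with $|X|\ge\eta d$. Then Lemma \ref{flat}, applied to the uncovered part of $c$, covers $\Omega(d)$ new points at each step.

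We may assume $D\ge2$. Take a uniformly random linear map $\phi:\F^m\to\F^{D-2}$. For $x\in X$, let $S_x$ be the set of $x'\in c$ with $\phi(x')=\phi(x)$. Its mean size is at most $1+4K$, so $|S_x|\le10K$ with probability at least $1/2$.

By (b), $S_x$ has even size and zero sum. It therefore splits into minimal nonempty sets with these two properties, one of which contains $x$. Such a minimal set has some size $\ell\ge4$, and its hull has dimension $\ell-2$. The map $\phi$ is constant on a given set of this kind with probability $(4/d)^{\ell-2}$. Let $N_\ell$ count the tuples in $X\times c^{\ell-1}$ with zero sum. Then
\[
\sum_{4\le\ell\le10K}N_\ell\,(4/d)^{\ell-2}\ge|X|/2,
\]
and so $N_\ell=\Omega(d^{\ell-1})$ for some $\ell$ in this range. Write $\widehat X(\xi)=\sum_{x\in X}(-1)^{\xi\cdot x}$. H\"older's inequality gives
\[
N_\ell=\frac1n\sum_\xi\widehat X(\xi)\,\widehat c(\xi)^{\ell-1}
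\le|c|^{\ell-4}\mathcal E(X)^{1/4}\mathcal E(c)^{3/4}
\le(Kd)^{\ell-7/4}\mathcal E(X)^{1/4}.
\]
Therefore $\mathcal E(X)=\Omega(d^3)$.
\end{proof}

Codewords of weight below $2d$ were described exactly by Kasami and Tokura \cite{kt}. We need a coarser description for all weights $O(d)$.

\begin{lemma}[splitting]\label{split}
Fix $K\ge1$ and $\eta>0$. Every codeword $c$ of weight at most $Kd$ is a sum of $l\le2K$ nonzero codewords $c_i$, each contained in a flat of size $O(d)$, such that $\sum_i|c_i|\le|c|+\eta d$.
\end{lemma}

\begin{proof}
Let $c\ne0$. Since $|c|\ge d$, Lemma \ref{cover} gives a constant $\alpha=\alpha(K)>0$ and a flat $F$ of size $O(d)$ with $|c\cap F|\ge\alpha d$. Fix a positive $\zeta<\min(\alpha,1/4,\eta/4K)$. It suffices to find a nonzero codeword $c'$, contained in a flat of size $O(d)$, with $|c'\setminus c|\le\zeta d$. Indeed, then
\[
|c+c'|\le|c|-|c'|+2\zeta d\le|c|-d/2,
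\]
and at most $2K$ such steps give the result.

Cover $c$, apart from $\zeta d/2$ points, by flats $G_1,\dots,G_N$ of size at most $Md$, where $N,M=O(1)$. Choose an integer $b=O(1)$ with $2^{-b}NM\le\zeta/2$. As long as some $G_i\not\subseteq F$ can be adjoined to $F$ at the cost of at most $Nb$ new dimensions, replace $F$ by the hull of $F\cup G_i$. This happens at most $N$ times, so $|F|=O(d)$ at the end.

Let $V$ be the direction space of $F$. For each remaining $G_i\not\subseteq F$, the direction space of $G_i$ has dimension at least $Nb$ modulo $V$. So we can pick $b$ directions in each such $G_i$, all of them together independent modulo $V$. Extend them to a basis of a complement of $V$, and let $\pi$ be the projection onto $F$ along this complement. Then $|\pi(G_i)|\le2^{-b}Md$ for each remaining $G_i$, and hence $|\pi(c\setminus F)|\le\zeta d$.

Define $c'_z=\sum_{\pi(x)=z}c_x \bmod 2$. For any polynomial $f$ of degree below $D$,
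\[
\sum_zc'_zf(z)=\sum_xc_xf(\pi(x))=0 ,
\]
so $c'$ is a codeword. It lies in $F$ and differs from $c\cap F$ only on $\pi(c\setminus F)$. It is nonzero because $|c\cap F|>\zeta d$.
\end{proof}

\subsection{Polynomials with a large bias}

A biased polynomial will be expressed through a few polynomials of lower degree. The expression must keep its degree when these are replaced by other polynomials. In characteristic two this requires divided powers, as in Tao and Ziegler \cite[Theorem 6.6]{tz}.

Let $B_i$ be symmetric multilinear forms of orders $s_i\ge1$, and let $\sum k_is_i=s$. Consider the partitions of $\{1,\dots,s\}$ into labeled blocks in which $k_i$ blocks have label $i$ and size $s_i$. Blocks with the same label are unordered. The \emph{divided product} $\prod B_i^{[k_i]}$ is the sum, over all such partitions, of $\prod_JB_{\mathrm{label}(J)}(a_J)$.

\begin{lemma}[symmetric forms]\label{sym}
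Fix $s\ge2$. Let a symmetric $s$-linear form $T$ over $\F$ be a sum of at most $k$ products, $k\ge2$. Then there is a family of $k^{O(1)}$ symmetric forms of orders below $s$ such that $T$ is a sum of their divided products.
\end{lemma}

\begin{proof}
\emph{Step 1: $T$ is a sum of $k^{O(1)}$ products with symmetric factors.}
We treat the nonempty proper subsets $J\subset\{1,\dots,s\}$ in order of nonincreasing size. Suppose that all factors on the earlier sets are symmetric, and that there are now $k'$ terms. Write the sum of the terms that have $J$ as a block as $\sum_iA_i(a_{J^c})B_i(a_J)$. By keeping a maximal independent subfamily of the $A_i$ and changing the $B_i$, we may assume that the $A_i$ are linearly independent. Choose values $z_j$ of $a_{J^c}$ for which the square matrix $(A_i(z_j))$ is invertible.

Substitute $a_{J^c}=z_j$. The form $T$ becomes a symmetric form in $a_J$. So does every term with a block strictly containing $J$. Every term with no block containing $J$ becomes a product on $J$. Solving for $B_i$, we write it as a symmetric form plus at most $k'^2$ products on $J$. Insert these expressions. Now all factors on $J$ are symmetric, the other new factors are on later sets, and there are at most $k'^3+k'$ terms. Fewer than $2^s$ sets are treated, which proves the claim.

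\emph{Step 2.} Assume now that $T$ is a sum of at most $k$ products with symmetric factors of order at most $t<s$. We use induction on $t$. For $t=0$ there are no products and $T=0$.

Let $V$ be the span of the factors of order $t$, so $\dim V\le sk$. Let $V_0$ be the span of those forms in $V$ that are sums of at most $2k$ products. For $t=1$ this means $V_0=0$. Let $H_1,\dots,H_l$ be a basis of a complement of $V_0$ in $V$. A factor of order $t$ on a block $J$ equals $\sum_i\alpha_iH_i(a_J)+B(a_J)$ with $B\in V_0$. Replace it by
\begin{equation}\label{formal}
\textstyle\sum_i\alpha_i\xi_{i,J}+B(a_J),
\end{equation}
where the $\xi_{i,J}$ are indeterminates. This turns $T$ into a polynomial $\Phi$ that is multilinear in the $\xi_{i,J}$ and has forms in $a$ as coefficients.

More generally, let $\Theta$ be a sum of at most $2k$ terms on any index set. Each term is a scalar times a product over a partition into any number of blocks of size at most $t$. Blocks of size $t$ carry factors (\ref{formal}), and smaller blocks carry multilinear forms. We claim that if $\Theta$ vanishes under the substitution $\xi_{i,J}=H_i(a_J)$, then $\Theta=0$.

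Use induction on the size of the index set. Take $J$ of size $t$, make the substitution, and fix all arguments outside $J$. The terms with block $J$ give $\sum_i\theta_iH_i(a_J)$ plus an element of $V_0$, where $\theta_i$ is the value of $\partial\Theta/\partial\xi_{i,J}$. Each other term gives a product on $J$. By the definition of $V_0$, all $\theta_i$ are zero. So $\partial\Theta/\partial\xi_{i,J}$, which is a sum of the same kind on a smaller set, vanishes under the substitution. By induction it is zero. Thus $\Theta$ does not involve $\xi$, and the claim follows.

Apply the claim to the difference of $\Phi$ and its image under a permutation of $\{1,\dots,s\}$. Since $T$ is symmetric, $\Phi$ is invariant. Consider the monomials in $\xi$ that have $k_i$ blocks labeled $i$, for each $i$. They form one orbit. Hence their coefficients are one and the same symmetric form $C$ in the uncovered arguments, or a scalar if none is uncovered. If some $k_i>0$, these monomials contribute to $T$ a divided product of $C$ and the $H_i$. There are at most $(l+1)^s$ such forms $C$.

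The constant term of $\Phi$ is symmetric. It is a sum of at most $k$ products whose factors of order $t$ lie in $V_0$. Each element of $V_0$ is a sum of at most $2sk^2$ products. By Step 1, it is a sum of $k^{O(1)}$ products with symmetric factors of order below $t$. We expand and apply the induction hypothesis.
\end{proof}

In the rest of this subsection and in the next one, a \emph{polynomial of degree at most $s$} is an integer-valued polynomial on $\Z^m$, that is,
\[
P(x)=\sum_{|\alpha|\le s}p_\alpha\binom{x_1}{\alpha_1}\cdots\binom{x_m}{\alpha_m},\qquad p_\alpha\in\Z .
\]
The coefficients $p_\alpha$ are the iterated differences of $P$ at $0$. The $s$-th difference of $P$ in directions $a_1,\dots,a_s$ is a symmetric integer form $T_P(a_1,\dots,a_s)$. Its entries are the $p_\alpha$ with $|\alpha|=s$, so every symmetric integer form arises in this way. Let $q\ge2$ be a power of two and $\omega_q(z)=e^{2\pi iz/q}$. We record three facts.

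\begin{itemize}
\item[(P1)] $P\bmod q$ has period $L=2^sq$ in each variable. This follows from Vandermonde's identity, since $q$ divides $\binom Lj=\frac Lj\binom{L-1}{j-1}$ for $1\le j\le s$. All averages below are over a common period.
\item[(P2)] If $\deg P_i\le s_i$, $s_i\ge1$, and $\sum k_is_i=s$, then $\prod\binom{P_i}{k_i}$ has degree at most $s$, and its form is $\prod T_{P_i}^{[k_i]}$. Indeed, the degree-$s$ part of any $P$ is $T_P(x,\dots,x)/s!$, and the divided product has $s!/\prod(s_i!^{k_i}k_i!)$ terms. So the two symmetric forms agree on the diagonal, and hence are equal over $\mathbb Q$.
\item[(P3)] If $P\bmod q$ is not identically zero, it is nonzero on at least a fraction $2^{-s}$ of the points. Indeed, some difference of order at most $s$ is a nonzero constant modulo $q$, and this difference is a signed sum of at most $2^s$ shifts of $P$.
\end{itemize}

For $s\ge1$, a polynomial $P$ of degree at most $s$ is called \emph{$k$-simple modulo $q$} if
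\begin{equation}\label{simple}
P\equiv R_0+\Gamma(R_1,\dots,R_l)\pmod q,\qquad l\le k .
\end{equation}
Here $\deg R_0<s$, and $\deg R_i\le s_i$ with $1\le s_i<s$ for $i\ge1$. The function $\Gamma(z)$ is an integer combination of the products $\prod\binom{z_i}{k_i}$ with $\sum k_is_i=s$. The numbers $s_i$ and the coefficients of $\Gamma$ modulo $q$ form the \emph{template}. For fixed $s$ and $q$ there are $2^{\poly(k)}$ templates. For \emph{any} $R_i$ of the prescribed degrees, the right side of (\ref{simple}) has degree at most $s$. Its value modulo $q$ depends only on the values $R_i(x)\bmod2^sq$.

We use the Gowers norm $\|f\|_{U^s}$ \cite{tv}. It is at least $|\E f|$ and satisfies the triangle inequality. It is unchanged when $f$ is multiplied by a polynomial phase of degree below $s$. Also,
\[
\|\omega_q(P)\|_{U^s}^{2^s}=\bias_q(T_P):=\E\,\omega_q(T_P)=\Pr\{T_P(a_1,\dots,a_{s-1},\cdot)\equiv0\bmod q\}.
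\]

\begin{lemma}[bias]\label{bias}
Fix $s\ge1$ and $q$. If $\deg P\le s$ and $\|\omega_q(P)\|_{U^s}\ge2^{-\lambda}$ with $\lambda\ge2$, then $P$ is $\lambda^{O(1)}$-simple modulo $q$.
\end{lemma}

\begin{proof}
For $s=1$, a positive bias means that $P$ is constant modulo $q$. Let $s\ge2$. We have $\bias_2(T_P)\ge\bias_q(T_P)\ge2^{-2^s\lambda}$. By (JM) and Lemma \ref{sym}, $T_P\bmod2$ is a sum of divided products of $l=\lambda^{O(1)}$ symmetric forms. Lift these to symmetric integer forms, and then to polynomials $R_1,\dots,R_l$. By (P2),
\[
P=R_0+\Gamma(R_1,\dots,R_l)+2P',\qquad \deg R_0<s,\quad\deg P'\le s.
\]
This settles the case $q=2$. For $q>2$, expand $\omega_q(z_0+\Gamma(z_1,\dots,z_l))$ in the characters of $\Z_{2^sq}^{l+1}$. The triangle inequality gives
\[
\|\omega_q(P)\|_{U^s}\le(2^sq)^{l+1}\|\omega_{q/2}(P')\|_{U^s}.
\]
By induction on $q$, the polynomial $P'$ is $\lambda^{O(1)}$-simple modulo $q/2$. Adding the two expressions completes the proof.
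\end{proof}

\subsection{Decoding for bounded order}

To run an induction on the degree, we solve a problem with several unknown polynomials.

\medskip\noindent\textbf{Problem $\Pi_s$.} We are given degrees $s_1,\dots,s_N\in\{0,\dots,s\}$, an accuracy $\delta\in(0,1]$, and query access to a function $Y:\Z^m\times\Z_q^N\to[-1,1]$. It has period $L$, a power of two, in each of the first $m$ variables. Find $\mathbf P=(P_1,\dots,P_N)$ with $\deg P_i\le s_i$ such that
\[
\val(\mathbf P)=\E_xY(x,\mathbf P(x))
\]
is within $\delta$ of its maximum.

\medskip
Here $s$, $q$ and $L$ are fixed. Put $\lambda=2+N+\log_2(1/\delta)$. Call an algorithm \emph{fast} if it uses $\poly(m)\,2^{\poly(\lambda)}$ operations and queries. Call $\Pi_s$ \emph{solvable} if, for all fixed $q$ and $L$, a fast algorithm solves it with probability $2/3$.

Values can be estimated by sampling, so we may repeat an algorithm and keep the best output. Hence it is enough to reach accuracy $\delta/2$ with probability $2^{-\poly(\lambda)}$. In particular, we may guess $\poly(\lambda)$ bits. Likewise, the failure probability can be reduced to any $\beta$ at the cost of a factor $\poly(\log(2/\beta))$. Polynomials are stored by their coefficients, reduced by the current modulus. Shifts and substitutions are computed from iterated differences.

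\begin{lemma}[adding one variable at a time]\label{approx}
Let $\Pi_{s-1}$ be solvable, and fix $q$ and $L$. There is a fast algorithm that takes $\lambda\ge2$ and query access to $g:\Z^m\to\mathbb C$, of period $L$ and with $|g|\le1$, and outputs a polynomial $Q$ of degree at most $s$ with the following property. For each $P$ of degree at most $s$ with $|\langle g,\omega_q(P)\rangle|\ge2^{-\lambda}$, the difference $P-Q$ is $\lambda^{O(1)}$-simple modulo $q$ with probability $2^{-O(\lambda)}$. Here $\langle g,f\rangle=\E\,g\bar f$.
\end{lemma}

\begin{proof}
Put $\kappa=2^{-\lambda-4}$. After multiplying $g$ by a guessed fourth root of unity, we have $\operatorname{Re}\langle g,\omega_q(P)\rangle\ge8\kappa$. Move the origin to a uniformly random point; it is moved back at the end. Let $g^{(j)}$ and $P^{(j)}$ be the restrictions to $x_{j+1}=\dots=x_m=0$. The numbers
\[
Z_j=\operatorname{Re}\langle g^{(j)},\omega_q(P^{(j)})\rangle,\qquad j=m,m-1,\dots,0,
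\]
form a martingale bounded by $1$, with $Z_m\ge8\kappa$. Stopping it when it first falls below $4\kappa$ shows that, with probability at least $4\kappa$, all $Z_j\ge4\kappa$. Assume that this is so.

By Lemma \ref{bias} there is $k=\lambda^{O(1)}$ such that every $R$ of degree at most $s$ with $|\E\,\omega_q(R)|\ge2\kappa^2$ is $k$-simple. We build lists $\mathcal L_j$ of at most $\kappa^{-2}$ polynomials such that $P^{(j)}-Q$ is $k$-simple for some $Q\in\mathcal L_j$. The number $k$ does not grow with $j$. Start with $\mathcal L_0=\{0\}$.

Given $\mathcal L_{j-1}$, let $\mathcal F$ be the family of all polynomials in $j$ variables of the form
\[
Q+R_0+\Gamma(R_1,\dots,R_l)+\sum_{i=1}^s\binom{x_j}{i}V_i .
\]
Here $Q\in\mathcal L_{j-1}$, the middle part is as in (\ref{simple}), and $\deg V_i\le s-i$. All members have degree at most $s$, and one of them is congruent to $P^{(j)}$. Once $Q$ and the template are chosen, all unknown polynomials have degree below $s$. So, for any given periodic $f$ bounded by $2^{O(\lambda)}$, we can maximize $\operatorname{Re}\langle f,\omega_q(R)\rangle$ over $R\in\mathcal F$ to within $\kappa/2$. For this we solve $\Pi_{s-1}$, with modulus $2^sq$, for each $Q$ and each template, and compare the results by sampling.

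Start with $f=g^{(j)}$ and an empty list $\mathcal L_j$. Find such a maximizer $R$ and estimate its correlation to within $\kappa/4$. If the estimate is below $5\kappa/4$, stop. Otherwise append $R$ to $\mathcal L_j$, replace $f$ by $f-\kappa\,\omega_q(R)$, and repeat. Each replacement decreases $\E|f|^2$ by at least $\kappa^2$. Thus there are at most $\kappa^{-2}$ replacements, and $|f|\le1+1/\kappa$ throughout. At the end, $\operatorname{Re}\langle f,\omega_q(P^{(j)})\rangle\le2\kappa$. Since $Z_j\ge4\kappa$, we get
\[
\sum_{R\in\mathcal L_j}\operatorname{Re}\langle\omega_q(R),\omega_q(P^{(j)})\rangle\ge2 .
\]
Some term is at least $2\kappa^2$, and for this term $P^{(j)}-R$ is $k$-simple.

There are $m2^{\poly(\lambda)}$ calls and estimates in all. We amplify them so that all are correct with probability at least $1/2$, and output $0$ if a list is empty or too long. Otherwise we output a random member of $\mathcal L_m$.
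\end{proof}

\begin{lemma}[lowering the degree]\label{opt}
Problem $\Pi_s$ is solvable for every fixed $s$.
\end{lemma}

\begin{proof}
For $s=0$, try all $q^N$ constants. Let $s\ge1$ and let $\Pi_{s-1}$ be solvable. Let $\mathbf P=(\mathbf P',\mathbf P'')$ be optimal, where $\mathbf P'$ collects the $N'$ components with $s_i=s$. We split vectors $z,\chi\in\Z_q^N$ in the same way. Write
\[
Y(x,z)=\sum_\chi Y_\chi(x)\,\omega_q(\chi\cdot z),\qquad|Y_\chi|\le1 .
\]
Call $\chi$ \emph{heavy} if $|\E\,Y_\chi\,\omega_q(\chi\cdot\mathbf P)|\ge\delta q^{-N}/4$. There are heavy $\chi_1,\dots,\chi_l$, with $l\le N\log_2q$, whose parts $\chi_i'$ generate the same group as the parts $\chi'$ of all heavy $\chi$. Guess them, and define $A:\Z_q^{N'}\to\Z_q^l$ by $Az'=(\chi_i'\cdot z')_i$. Put
\[
W(x,b,z'')=
\begin{cases}
\E_{h\in\ker A}\,Y(x,z'+h,z''),&\text{if } b=Az',\\
-2^{s+2},&\text{if } b\notin\operatorname{Im}A .
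\end{cases}
\]
Averaging over $\ker A$ keeps all heavy terms of $Y$ and deletes some of the others. Hence
\begin{equation}\label{W}
\E_xW(x,A\mathbf P'(x),\mathbf P''(x))\ge\val(\mathbf P)-\delta/4 .
\end{equation}

Apply Lemma \ref{approx} to each function $\overline{Y_{\chi_i}}$ and guess the templates. With probability $2^{-\poly(\lambda)}$, we obtain $Q_i$ and $\Gamma_i$ such that
\begin{equation}\label{B}
\chi_i'\cdot\mathbf P'\equiv Q_i+R_{i0}+\Gamma_i(R_{i1},R_{i2},\dots)\pmod q
\end{equation}
for some family $\mathbf R$ of $\poly(\lambda)$ polynomials of degrees below $s$. Here $\chi_i''\cdot\mathbf P''$ has been absorbed in $R_{i0}$. For an arbitrary $\mathbf R$ of the prescribed degrees, let $\mathbf B(\mathbf R)$ be the vector of the right sides of (\ref{B}). Its components have degree at most $s$.

Now maximize $\E_xW(x,\mathbf B(\mathbf R)(x),\mathbf U''(x))$ over $\mathbf R$ and over $\mathbf U''$ with the degrees prescribed for $\mathbf P''$. After scaling, this is an instance of $\Pi_{s-1}$, which we solve to within $\delta/4$. By (\ref{W}) and (\ref{B}), the solution has value at least $\val(\mathbf P)-\delta/2\ge-3/2$.

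For this solution, all values of $\mathbf B=\mathbf B(\mathbf R)$ lie in $\operatorname{Im}A$. Otherwise some $\psi\in\Z_q^l$ annihilates $\operatorname{Im}A$ while $\psi\cdot\mathbf B\not\equiv0$. By (P3), the value would then be at most $1-2^{-s}2^{s+2}=-3$.

The coefficients of $\mathbf B$ are differences of its values, so they also lie in $\operatorname{Im}A$. Choosing a preimage of each coefficient gives $\mathbf U'$ of degree at most $s$ with $A\mathbf U'=\mathbf B$. By the definition of $W$,
\[
\E_{h\in\ker A}\val(\mathbf U'+h,\mathbf U'')\ge\val(\mathbf P)-\delta/2 .
\]
Guess the best $h$. The whole procedure is fast and succeeds with probability $2^{-\poly(\lambda)}$.
\end{proof}

\begin{lemma}[bounded order]\label{end}
Fix $r$. Given $\varepsilon\in(0,1)$ and query access to any $y\in[-1,1]^n$, one can find, with probability at least $2/3$, the coefficients of a codeword $c\in\RM mr$ with $\Delta(y,c)\le\Delta(y)+\varepsilon n$. This takes $\poly(m)\,2^{\poly(\log(2/\varepsilon))}$ operations.
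\end{lemma}

\begin{proof}
Solve $\Pi_r$ with $q=2$, $N=1$, $s_1=r$, and $Y(x,z)=y_{x\bmod2}(-1)^z$. Use accuracy $\varepsilon/10$ and failure probability $0.1$. Every codeword comes from a multilinear integer polynomial. So the output $P$ has $\val(P)\ge\mu-\varepsilon/10$, where $\mu=1-2\Delta(y)/n$.

Take $w$ uniformly in $\{0,\dots,2^r-1\}^m$, and put $c_x=P(x+2w)\bmod2$ for $x\in\{0,1\}^m$. On these points only the multilinear terms in the binomial expansion of $P(x+2w)$ survive. Hence $c$ is a codeword. Its correlation $1-2\Delta(y,c)/n$ never exceeds $\mu$ and has mean $\val(P)$. By Markov's inequality, it is at least $\mu-2\varepsilon$ with probability at least $0.95$.
\end{proof}

\subsection{Refining a decision}

We now return to an arbitrary order $r$.

\begin{lemma}[refinement]\label{refine}
Fix $K\ge1$ and $\varepsilon>0$. Given $y\in[-1,1]^n$ and a codeword $c_0$ with $\Delta(y,c_0)\le Kd$, one can find in $O(n)$ operations a codeword that, with probability at least $0.9$, is at distance at most $\Delta(y)+\varepsilon d$ from $y$.
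\end{lemma}

\begin{proof}
Put $\gamma=\varepsilon/16K$. We describe one round of complexity $O(n)$. If $\Delta(y,c_0)>\Delta(y)+\varepsilon d$, the round reduces the distance by at least $\gamma d/2$ with probability $\Omega(1)$. A new codeword is accepted only if it is closer to $y$. At most $2K/\gamma$ rounds can succeed, so $O(1)$ rounds suffice.

Let $e_x\in[0,1]$ be the contribution of position $x$ to $\Delta(y,c_0)$. For a word $c$, define
\[
\gain(c)=\Delta(y,c_0)-\Delta(y,c_0+c)=\sum_{x\in c}(2e_x-1).
\]

\emph{One flat is enough.} Suppose that a codeword $c$ has gain above $\varepsilon d$. Then $|c|\le2\sum_xe_x\le2Kd$. By Lemma \ref{split}, $c$ is a sum of at most $4K$ codewords $c_i$, each in a flat of size at most $Md$ with $M=O(1)$, and $\sum|c_i|\le|c|+\varepsilon d/2$. The integer vector $\sum_ic_i-c$ is nonnegative, and its entries add up to at most $\varepsilon d/2$. Hence $\sum_i\gain(c_i)\ge\varepsilon d/2$. So there are a codeword $c^*$ and a flat $F$ with
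\[
c^*\subseteq F,\qquad|F|\le Md,\qquad\gain(c^*)\ge2\gamma d .
\]

\emph{Locating the errors on $F$.} Let $X_0=\{x:e_x\ge\gamma/6M\}$, so $|X_0|=O(d)$. Run the procedure of Lemma \ref{flat} on $X_0$ to get a flat $G_1$, then on $X_1=X_0\setminus G_1$ to get $G_2$, and so on. As long as $|X_i\cap F|\ge\gamma d/6$, the Cauchy-Schwarz inequality gives
\[
\mathcal E(X_i)\ge|X_i\cap F|^4/|F|=\Omega(|X_i|^3).
\]
So, with probability $\Omega(1)$, the next flat has size $O(d)$ and removes $\Omega(d)$ points. Therefore there is a constant $N$ such that, with probability $\Omega(1)$, we have $|X_l\cap F|<\gamma d/6$ for some $l\le N$, and $G_1,\dots,G_l$ have size $O(d)$. The decoder does not know $F$. It makes $N$ runs, stopping earlier if no points are left, and guesses the set
\[
I=\{i\le l:\ |G_i\cap F|\ge\gamma d/6N\}.
\]
Let $G$ be the hull of the flats $G_i$, $i\in I$. A point of $F\setminus G$ lies outside $X_0$, or in $X_l$, or in some $G_i$ with $i\le l$, $i\notin I$. Each case contributes at most $\gamma d/6$ to the sum of the $e_x$. Thus
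\begin{equation}\label{rest}
\sum_{x\in F\setminus G}e_x\le\gamma d/2 .
\end{equation}
In particular $G\ne\emptyset$, since $\sum_{x\in F}e_x\ge\gamma d$.

\emph{Replacing $F$ by a known flat.} For $i\in I$, we have $\dim G_i-\dim(G_i\cap F)=O(1)$. So the hull of $F\cup G$ has dimension at most $D+s_0$ for a constant $s_0$. Put $s=\min(r,s_0)$. The decoder takes \emph{any} flat $H\supseteq G$ of dimension $D+s$, and abandons the round if there is none.

Some affine permutation fixes $G$ pointwise and maps $F$ into $H$. By (a), it maps $c^*$ to a codeword in $H$ with the same weight and the same restriction to $G$. By (\ref{rest}), this codeword has gain at least $\gamma d$.

By (b), the codewords in $H$ form the code $\RM{D+s}{s}$. The distance from such a codeword $c$ to the word $(1-2e_x)_{x\in H}$ is $\sum_{x\in H}e_x-\gain(c)$. Apply Lemma \ref{end} to this word with accuracy $\gamma2^{-s-1}$. With probability at least $2/3$, it gives a codeword of gain at least $\gamma d/2$, which we add to $c_0$.

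\emph{Complexity.} The sets $X_i$ and the points of the flats are listed in $O(n)$ operations. A Boolean polynomial of degree $s$ is tabulated on $H$ by recursion (c) in $O((s+1)|H|)$ operations. Lemmas \ref{flat} and \ref{end} take $\poly(m)=O(n)$ operations. The last bound does not depend on $r$, because $s\le s_0$.
\end{proof}

\subsection{Recursive decoding for codes $\RM mr$}

The recursion works with binary words and the Hamming distance. Fix $K\ge1$. At a node $(j,s)$ we now write $D=j-s$ and use the radius
\[
t_D=2K\bigl(2^D+64\cdot2^{3D/4}\bigr)\le130K\,2^D .
\]
We also put
\[
\tau_D=2^{-1-D/4},\qquad S(j,D)=C_0\,(j+1)2^j\prod_{i=1}^D(1-\tau_i)^{-2},
\]
where $C_0=C_0(K)$ is a sufficiently large constant. The product is bounded by an absolute constant.

\medskip\noindent\emph{Procedure $\Psi^j_s$.} Input a binary word $y$ of length $2^j$.

\smallskip\noindent\textbf{1.} If $s=0$ or $s=j$, return a closest codeword.

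\smallskip\noindent\textbf{2.} Choose a uniformly random affine hyperplane. Change the coordinates so that it is the left half of $y=(y',y'')$. Run $\Psi^{j-1}_s(y')$ for at most $S(j-1,D-1)/\tau_D$ operations. Repeat this step until a call returns a word $u$.

\smallskip\noindent\textbf{3.} Find $v=\Psi^{j-1}_{s-1}(y'+y'')$.

\smallskip\noindent\textbf{4.} Refine $(u,u+v)$ by Lemma \ref{refine}, with parameters $262K$ and $1$. Repeat this step until the result is within $t_D+2^D$ of $y$. Return it in the original coordinates.

\medskip\noindent The nested time limits are kept on a stack, together with the earliest deadline. This changes the complexity only by a constant factor.

\begin{lemma}[recursion]\label{rec}
Whenever $\Psi^j_s$ halts, it returns a codeword within $t_D+2^D$ of its input. If the input is within $t_D$ of $\RM js$, then the mean number of operations is at most $S(j,D)$.
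\end{lemma}

\begin{proof}
Both claims are clear in Step 1, and otherwise the first claim is enforced in Step 4. We prove the second by induction on $j$. Let $e$ be the difference of $y$ and a closest codeword, so $|e|\le t_D$.

The number of points of $e$ in a random hyperplane has mean $|e|/2$. By Parseval's identity, its variance is
\[
\frac{|e|(2^j-|e|)}{4(2^j-1)}\le\frac{|e|}4\le33K\,2^D .
\]
Also $t_{D-1}-t_D/2\ge12K\,2^{3D/4}$. By Chebyshev's inequality, $y'$ is farther than $t_{D-1}$ from its code with probability at most $2^{-D/2}/4=\tau^2$, where $\tau=\tau_D$.

Write $S'=S(j-1,D-1)$. By induction and Markov's inequality, one attempt in Step 2 succeeds with probability at least $(1-\tau^2)(1-\tau)$. Its mean cost is at most $S'+\tau^2S'/\tau+O(2^j)$. The attempts are independent, so the mean cost of Step 2 is at most
\[
\frac{(1+\tau)S'+O(2^j)}{(1-\tau^2)(1-\tau)}=(1-\tau)^{-2}S'+O(2^j).
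\]

For every hyperplane, $y'+y''$ is within $t_D$ of $\RM{j-1}{s-1}$. So Step 3 has mean cost at most $S(j-1,D)$. The distance from $y$ to $(u,u+v)$ is at most
\[
2|y'+u|+|y'+y''+v|\le2(t_{D-1}+2^{D-1})+t_D+2^D\le262K\,2^D .
\]
Note that this bound does not require $u$ or $v$ to be correct. By Lemma \ref{refine}, each attempt in Step 4 succeeds with probability at least $0.9$, and so this step has mean cost $O(2^j)$. For a large enough $C_0$, the total is at most
\[
(1-\tau_D)^{-2}S(j-1,D-1)+S(j-1,D)+C_02^j\le S(j,D).\qedhere
\]
\end{proof}

\section{Summary of results}

\begin{theorem}\label{main}
For any $K\ge1$ and $\varepsilon\in(0,1]$ there are a constant $C(K,\varepsilon)$ and a randomized algorithm with the following property. Let $m\ge1$ and $0\le r\le m$, and let $y\in[-1,1]^n$ be any word with $\Delta(y)\le Kd$. Then, with probability at least $2/3$, the algorithm outputs a codeword $c\in\RM mr$ with
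\[
\Delta(y,c)\le(1+\varepsilon)\,\Delta(y).
\]
It uses at most $C(K,\varepsilon)\,n\log_2n$ operations.
\end{theorem}

\begin{proof}
Let $c^*$ be a closest codeword and $\bar y$ the word of hard decisions. Each position in which they differ contributes at least $1/2$ to $\Delta(y,c^*)$. Hence $|\bar y+c^*|\le2Kd\le t_{m-r}$.

Run $\Psi^m_r(\bar y)$ for at most $10S(m,m-r)$ operations. By Lemma \ref{rec}, with probability at least $0.9$ it returns a codeword $c_0$ within $131Kd$ of $\bar y$. By (\ref{tri}), $\Delta(y,c_0)\le134Kd$. Apply Lemma \ref{refine} to $y$ and $c_0$ with parameters $134K$ and $\varepsilon/4$. With overall probability at least $0.8$, we obtain $c$ with $\Delta(y,c)\le\Delta(y)+\varepsilon d/4$.

If $\Delta(y)\ge d/4$, this is the claimed bound. Otherwise (\ref{tri}) gives $|c+c^*|<d$, and so $c=c^*$.
\end{proof}

The probability is over the choices of the decoder only. Taking the best of $l$ runs reduces the failure probability to $3^{-l}$. A successful run returns exactly the closest codeword whenever all others are more than $1+\varepsilon$ times as far from $y$. The next statement gives a geometric condition for exact decoding.

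\begin{corollary}
For any $K\ge1$ and $0<\theta<1/2$ there is a constant $M$ with the following property, for all $m$ and $r$. Let an error pattern $e$ have weight at most $Kd$, and at most $\theta d$ errors in every flat of size at most $Md$. Then the transmitted codeword is recovered with probability at least $2/3$ in $O(n\log n)$ operations.
\end{corollary}

\begin{proof}
Put $\eta=1/2-\theta$. Take $M$ from Lemma \ref{split} with parameters $3K$ and $\eta$, and use Theorem \ref{main} with $\varepsilon=\eta/2K$. Suppose that the output of a successful run differs from the transmitted word by $c\ne0$. Then $|e+c|\le|e|+\eta d/2$, so $|c|\le3Kd$. Split $c$ into $l\ge1$ pieces. We get $|c|\ge ld-\eta d$ and $|e\cap c|\le l\theta d$. Hence
\[
|e+c|-|e|=|c|-2|e\cap c|\ge(2l-1)\eta d\ge\eta d,
\]
a contradiction.
\end{proof}

For a fixed order the restriction on $y$ disappears. Indeed, one of the two constant codewords is within $n/2=2^{r-1}d$ of $y$.

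\begin{corollary}
Fix $r$. For every $y\in[-1,1]^n$ and $\varepsilon\in(0,1]$, the coefficients of a codeword within $(1+\varepsilon)\Delta(y)$ of $y$ can be found with probability at least $2/3$. This takes $\poly(m)\,2^{\poly(\log(2/\varepsilon))}$ operations and queries to $y$.
\end{corollary}

\begin{proof}
Use Lemma \ref{end} with accuracy $\varepsilon2^{-r-2}$, and conclude as in Theorem \ref{main}.
\end{proof}

\section{Comparison}

Table 1 lists the guarantees discussed in Section 2. Here $J(\delta)=(1-\sqrt{1-2\delta})/2$ is the Johnson radius, and $K$ and $\varepsilon$ are arbitrary constants.

\begin{center}
Table 1. Decoding guarantees for codes $\RM mr$.\nopagebreak

\medskip\footnotesize
\begin{tabular}{|l|l|l|l|l|l|}\hline
Algorithm & Order & Radius & Patterns & Output & Complexity\\\hline
Recursive \cite{bos} & any & below $d/2$ & all & sent word & $n\log n$\\\hline
Recursive \cite{dum} & fixed rate & about $(d\ln d)/2$ & most & sent word & $n\log n$\\\hline
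List \cite{gkz} & fixed, $r\ge2$ & $(J(2^{1-r})-\varepsilon)n$ & all & list & $\poly(n)$\\\hline
Quadratic \cite{bcs} & $2$ & any & all & nearly closest & $\poly(m)$\\\hline
Cubic \cite{klt} & $3$ & $(1/2-\varepsilon)n$ & all & correlated word & $\poly(m)$\\\hline
New recursive & any & $Kd$ & all & nearly closest & $n\log n$\\\hline
\end{tabular}
\end{center}

For a fixed rate, the radius on which recursive decoding has a worst-case guarantee grows from $d/2$ to any fixed multiple of $d$, with the same order of complexity. The guarantee has to change its form, since at distance $d/2$ and above the transmitted word need not be the only closest one. For random errors, the radius of \cite{dum} remains larger than ours.

Two further ingredients have predecessors. The variable-by-variable search of Lemma \ref{approx} follows \cite{km,dkt}, where all good prefixes are kept. We keep only a short list that approximates them, and we recompute it at every step. The subtraction procedure that produces this list is the weak regularity method of \cite{fk}, which was used for quadratic phases in \cite{tw}.

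\section{Concluding remarks}

In \cite{dum}, decisions are made only at the end nodes, and the gain comes mostly from stopping at order one. Here a decoder of bounded order is called at every node, on flats chosen from the current error pattern. Its order depends only on $K$ and $\varepsilon$. Lemma \ref{split} explains why this is enough: a codeword at distance $O(d)$ that is noticeably worse than the closest one can be improved inside a single flat of size $O(d)$.

The result has three limitations. First, $C(K,\varepsilon)$ is far too large for practical use, and we do not reach $K$ of order $\ln d$. Whether a nearly closest codeword can be found in polynomial time for all patterns of weight $(d\ln d)/2$ is left open. Second, the decoder is randomized. Third, it is approximate. Taking $\varepsilon=0$ in Theorem \ref{main} would, already for $K=2$, give exact ML decoding of all words in the second-order codes with complexity $O(n\log n)$, and no such algorithm is known.

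\end{document}
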